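# On the Connectivity of Association Schemes: A Proof of Brouwer's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Association schemes capture the regularity of transitive permutation groups without requiring any automorphisms. Brouwer conjectured in 1996 that a connected class of a symmetric association scheme has vertex connectivity equal to its valency. The classical proof for edge-transitive graphs moves a minimum separator by an automorphism, so it does not apply to schemes. In this work, we prove the conjecture. We replace the automorphism by an average over Weisfeiler–Leman color classes, using that such averages preserve positive semidefiniteness. We also determine all minimum separators: they are vertex neighborhoods, except in blow-ups of cycles and of the cuboctahedron. More generally, a connected graph of degree $k$ whose vertices all receive the same folklore 2-dimensional Weisfeiler–Leman color has connectivity at least $2(k+1)/3$, which is sharp. Finally, we prove the directed analogue of the conjecture for commutative schemes.

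## 1 Introduction

*Association schemes* are a common framework for coding theory, design theory, and algebraic graph theory (Delsarte, 1973; Brouwer et al., 1989). They also arise as stable colorings of the *folklore 2-dimensional Weisfeiler–Leman algorithm* (2-FWL). Their classes behave in many respects like the orbits of a transitive group on pairs, although a scheme may have no nontrivial automorphism.

Connectivity is a long-standing test of this analogy. A connected vertex- and edge-transitive graph of degree $k$ is $k$-connected (Mader, 1970; Watkins, 1970). Godsil (1981) conjectured that a connected class of valency $k$ in a symmetric scheme is $k$-edge-connected, and Brouwer (1996) conjectured that it is even $k$-connected. Brouwer's conjecture is known for distance-regular graphs (Brouwer & Koolen, 2009) and in some further special cases. To our knowledge, it has remained open in general.

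The obstacle is that the transitive proof intersects a minimum separation with its image under an automorphism, and a scheme provides no such image. Recently, Qian & Morris (2026) showed that the minimum-norm solution of a *semidefinite program* (SDP) is constant on the stable classes of a 2-FWL variant. Their key observation is that spectral projectors are matrix polynomials and therefore respect the stable coloring. For semidefinite reasoning, color classes are thus as good as orbits. This suggests looking for a semidefinite proof of the theorem of Mader and Watkins.

**Present work** We find such a proof. It compares a minimum separation with its own average over the color classes. Minimality gives one inequality between the two, and positive semidefiniteness gives the reverse. The resulting equality has the following consequences.

1. **Brouwer's conjecture** Every connected class of valency $k$ in a symmetric scheme has connectivity $k$ (Theorem 2.4).
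2. **Atoms without automorphisms** In every connected non-complete graph with a single 2-FWL vertex color, the atoms are the blocks of an equivalence relation that is a union of color classes (Theorem 2.3). This gives the sharp bound $2(k+1)/3$ on the connectivity.
3. **All minimum separators** We classify the classes of symmetric schemes that have a minimum separator other than a neighborhood (Theorem 2.6).
4. **Directed classes** The conjecture also holds for strong connectivity in commutative schemes (Theorem 2.7).

*Thus, the classical connectivity theorems for vertex-transitive graphs need only the regularity that 2-FWL detects.*

### 1.1 Related work

We review the three lines of work closest to ours.

**Transitive graphs** Mader (1970) and Watkins (1970) developed the theory of atoms. It shows that connected vertex-transitive graphs have connectivity at least $2(k+1)/3$, and exactly $k$ if they are also edge-transitive; see Godsil & Royle (2001, Section 3.4). Hamidoune (1977) extended atoms to digraphs. Meng (2003) determined the vertex- and edge-transitive graphs with a minimum separator that is not a neighborhood. We obtain the same two exceptional families without assuming a group action.

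**Connectivity in schemes** Brouwer & Mesner (1985) proved that connected strongly regular graphs have connectivity $k$, and Brouwer & Koolen (2009) did so for distance-regular graphs. Both works also determine the minimum separators. Evdokimov & Ponomarenko (2006) proved the conjecture under an additional closedness assumption on the scheme. Kodalen & Martin (2017) gave lower bounds, notably for diameter two, and showed that polygons are the only connected classes of symmetric schemes with a separator of size two. Kiefer & Neuen (2022) showed that 2-FWL detects separators of size two, with a similar consequence for schemes. Godsil's weaker conjecture on edge connectivity was recently settled by Sun et al. (2025). It also follows from Theorem 2.4.

**Weisfeiler–Leman and SDPs** The link between 2-FWL and spectral projectors goes back to Fürer (2010), and Qian & Morris (2026) use it to show that an SDP solver respects the stable coloring. The positivity of class averages is classical for commutative schemes (Delsarte, 1973) and known in general (Hobart, 2009). The matrix $K$ in our proof of Lemma 2.1 is a doubly nonnegative isomorphism matrix in the sense of Mančinska et al. (2020); see also Roberson & Seppelt (2023). These ingredients are not new. The new step is Proposition 2.2, which combines them with the minimality of an actual separator.

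### 1.2 Background

Let $V$ be a set of $n$ vertices. We identify relations on $V$ with their 0/1 matrices. We write $J$ for the all-ones matrix and $\mathbf 1_X$ for the indicator vector of $X\subseteq V$, and set $\langle M,M'\rangle:=\sum_{u,v}M_{uv}M'_{uv}$.

**Schemes** A *scheme*, or homogeneous coherent configuration, is a partition of $V^2$ into *classes* with three properties:

- The diagonal is a class.
- The transpose of a class is a class.
- For classes $R,R',R''$, the number of $v$ with $(u,v)\in R$ and $(v,w)\in R'$ is the same for all $(u,w)\in R''$.

These numbers are the *intersection numbers*. The third property says that the linear span $\mathcal A$ of the classes is closed under multiplication. Every class $R$ has constant in- and out-degree $k_R$, its *valency*.

A scheme is *symmetric* if all its classes are, and *commutative* if $\mathcal A$ is. It is *primitive* if the diagonal and $V^2$ are the only equivalence relations that are unions of classes. A *graph in the scheme* is a simple undirected graph whose adjacency relation $A$ is a union of classes. Such a graph is regular, and we denote its degree by $k$. A graph lies in some scheme exactly when 2-FWL gives all its vertices the same stable color. In that case, the stable color classes form such a scheme.

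A *copy* of a triple $(r,x,y)$ is a triple $(u,v,w)$ such that $(u,v)$, $(v,w)$, $(u,w)$ lie in the classes of $(r,x)$, $(x,y)$, $(r,y)$, respectively. Fix one of the three positions. All pairs in its class extend to the same number of copies, since this number is an intersection number. Hence,

$$\text{in a uniformly random copy, each of the three pairs is uniform in its class.}\tag{1}$$

**Connectivity** For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]:=X\cup N(X)$. A *separation* of a graph $\Gamma$ is a partition $(X,C,Y)$ of $V$ with $X,Y\neq\emptyset$ and no edge between $X$ and $Y$. Its *separator* is $C$. The *connectivity* $\kappa$ is the least size of a separator, or $n-1$ if $\Gamma$ is complete. A $k$-regular graph has $\kappa\le k$.

A separation is *minimum* if $|C|=\kappa$, and then $X$ and $Y$ are *fragments*. An *atom* is a fragment of least size. For a minimum separation and $\emptyset\ne W\subseteq X$, the set $N(W)$ separates $W$ from $Y$. Therefore,

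$$|N(W)|\ge\kappa,\quad\text{with equality if and only if $W$ is a fragment.}\tag{2}$$

In particular, every component of $\Gamma-C$ is a fragment with neighborhood $C$.

## 2 Averaging minimum separations

We now state the results. All proofs are given in Appendix B.

### 2.1 From automorphisms to color classes

For motivation, let $(X',C',Y')$ be the image of a minimum separation $(X,C,Y)$ under an automorphism, and put
$$Z:=|X\cap C'|-|C\cap X'|.$$
Minimality gives $Z\ge0$ if $X\cap Y'\ne\emptyset$, and $Z\le 0$ if $Y\cap X'\neq\emptyset$. Since $|X|=|X'|$, we also have $Z=|Y\cap X'|-|X\cap Y'|$. Multiplying by $Z$ yields $Z^2\le0$.

This inequality is only quadratic in the image, which suggests replacing the image by averages over pairs. Let $\pi$ be the orthogonal projection onto $\mathcal A$. It replaces every entry of a matrix by the average over its class. For $U,U'\subseteq V$ with $U\neq\emptyset$, define

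$$P_{UU'}:=\pi(\mathbf 1_U\mathbf 1_{U'}^{\mathsf T}),\qquad p_R(U'\mid U):=\frac{|R\cap(U\times U')|}{k_R\,|U|}.$$

Thus $p_R(U'\mid U)$ is the probability that a random pair of $R$ starting in $U$ ends in $U'$. We write $p_{uv}$ for $p_R$ when $(u,v)\in R$. Then

$$(P_{UU'})_{uv}=\frac{|U|}{n}\,p_{uv}(U'\mid U),\qquad P_{VU}=\frac{|U|}{n}J.\tag{3}$$

The following lemma takes the place of $Z^2\ge 0$.

**Lemma 2.1.** *In every scheme, $\langle P_{XC},P_{CX}\rangle\le\langle P_{XX},P_{CC}\rangle$ for all nonempty $X,C\subseteq V$.*

### 2.2 Crossing a separation with its average

For a minimum separation, the reverse inequality holds as well. The equality case produces new fragments.

**Proposition 2.2.** *Let $(X,C,Y)$ be a minimum separation of a connected graph in a scheme, and let $r\in X$.*

*(a) For every $\theta\in[0,1)$, the set $\{x\in X: p_{rx}(Y\mid Y)>\theta\}$ is a fragment containing $r$.*

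*(b) For every $y\in X\cup C$,*
$$p_{ry}(Y\cup C\mid Y)=\max\{p_{rx}(Y\mid Y): x\in X\cap N[y]\}.$$

### 2.3 Atoms and connectivity

When $Y$ is an atom, these fragments cannot be smaller than $Y$. This forces the scheme to define $Y$.

**Theorem 2.3.** *Let $\Gamma$ be a connected non-complete graph in a scheme. The atoms of $\Gamma$ are the blocks of an equivalence relation on $V$ that is a union of classes.*

Brouwer's conjecture follows, even for schemes that are not symmetric.

**Theorem 2.4.** *Let $R$ be a non-diagonal class of a scheme. If the graph with adjacency relation $R\cup R^{\mathsf T}$ is connected, then its connectivity equals its degree.*

For arbitrary unions of classes, we obtain the following.

**Corollary 2.5.** *A connected graph of degree $k\geq 2$ in a scheme has $\kappa\ge 2(k+1)/3$. If the scheme is primitive, then $\kappa=k$.*

The bound is attained by the lexicographic product of a cycle of length at least four with $K_h$, which has $k=3h-1$ and $\kappa=2h$.

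### 2.4 Minimum separators and directed classes

A *blow-up* of a graph replaces every vertex by an independent set of a common size $h\ge1$, and every edge by a complete bipartite graph. The *cuboctahedron* is the line graph of the 3-cube.

**Theorem 2.6.** *Let $\Gamma$ be a connected graph whose adjacency relation is a class of a symmetric scheme. Then $\Gamma$ has a minimum separator that is not the neighborhood of a vertex if and only if $\Gamma$ is a blow-up of the cuboctahedron or of a cycle of length at least six.*

In each exceptional graph of degree at least three, pairs at distance two have two different numbers of common neighbors. Hence, none of these graphs is distance-regular, and Theorems 2.4 and 2.6 contain the theorem of Brouwer & Koolen (2009).

In a commutative scheme, we can also average while reversing all arcs. This gives a directed version.

**Theorem 2.7.** *Let $R$ be a non-diagonal class of a commutative scheme. If the digraph $(V,R)$ is strongly connected, then it remains so after deleting any set of fewer than $k_R$ vertices.*

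## 3 Conclusion

We proved Brouwer's conjecture and determined the minimum separators of every connected class of a symmetric scheme. We also extended the theory of atoms to all graphs with a single 2-FWL vertex color, and treated directed classes of commutative schemes. Each result comes from comparing a separation with its class average. *The fact that stable colorings respect spectral projectors, which lets them represent SDP solutions, also lets them replace automorphisms in an exact combinatorial argument.*

## A Limitations and future directions

Our argument uses a single vertex color, through Equation (3). It does not decide whether 2-FWL determines the connectivity of arbitrary graphs. Theorem 2.7 uses commutativity, and we leave strong connectivity in non-commutative schemes open.

Property (1) also needs the standard 2-FWL, which aggregates ordered pairs of colors. The variant of Qian & Morris (2026) aggregates unordered pairs. It would be interesting to know whether Theorem 2.4 holds for its coarser classes.

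## B Omitted proofs

### B.1 Proof for positivity

**Lemma 2.1 (restated).** *In every scheme, $\langle P_{XC},P_{CX}\rangle\le\langle P_{XX},P_{CC}\rangle$ for all nonempty $X,C\subseteq V$.*

*Proof.* We first show, by the spectral projector argument, that class averaging in any scheme preserves positive semidefiniteness. Let $M\succeq0$. Then $\pi(M)$ is symmetric. The projector $Q$ onto its eigenspace for an eigenvalue $\lambda$ is a polynomial in $\pi(M)$, so $Q\in\mathcal A$. Therefore,
$$\lambda\operatorname{Tr}Q=\langle\pi(M),Q\rangle=\langle M,Q\rangle\ge0,$$
and $\pi(M)\succeq0$.

The Kronecker products $R\otimes R'$ of classes form a scheme on $V^2$. Let $\omega\in\mathbb R^{V^2}$ be the indicator vector of the diagonal. The average of $\omega\omega^{\mathsf T}$ over $R\otimes R'$ is $1/|R|$ if $R=R'$, and zero otherwise. Hence,
$$K:=\sum_R\frac{R\otimes R}{|R|}\succeq0.$$
For nonempty $U_1,\dots,U_4\subseteq V$,
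$$(\mathbf 1_{U_1}\otimes\mathbf 1_{U_3})^{\mathsf T}K(\mathbf 1_{U_2}\otimes\mathbf 1_{U_4})=\sum_R\frac{|R\cap(U_1\times U_2)|\,|R\cap(U_3\times U_4)|}{|R|}=\langle P_{U_1U_2},P_{U_3U_4}\rangle.$$
With $z:=\mathbf 1_X\otimes\mathbf 1_C-\mathbf 1_C\otimes\mathbf 1_X$, we obtain
$$0\le z^{\mathsf T}Kz=2\langle P_{XX},P_{CC}\rangle-2\langle P_{XC},P_{CX}\rangle.\qquad\square$$

### B.2 Proof for the crossing argument

We begin with a standard threshold-rounding lemma, stated so that it also covers digraphs. In a digraph, $N$ refers to out-neighbors, and a separation $(X,C,Y)$ is only required to have no arc from $X$ to $Y$. The inequality in (2) still holds.

**Lemma B.1.** *Let $(X,C,Y)$ be a minimum separation and $r\in X$. Let $f,g\colon V\to[0,1]$ satisfy $f(r)=1$, and $f(x)\le g(y)$ whenever $y\in N[x]$. Then*
$$\delta:=\sum_{y\in X\cup C}g(y)-\sum_{x\in X}f(x)-\kappa\ \ge\ 0.$$
*If $\delta=0$, then both of the following hold.*

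- *For every $\theta\in[0,1)$, the set $W_\theta:=\{x\in X:f(x)>\theta\}$ has $|N(W_\theta)|=\kappa$.*
- *For every $y\in X\cup C$, we have $g(y)=\max\{f(x):x\in X,\ y\in N[x]\}$.*

*Proof.* For $y\in X\cup C=N[X]$, denote the stated maximum by $m(y)$. Then $m(y)\le g(y)$, and $y\in N[W_\theta]$ exactly when $\theta<m(y)$. Every $W_\theta$ contains $r$, so (2) gives
$$\kappa\le\int_0^1|N(W_\theta)|\,d\theta=\sum_{y\in X\cup C}m(y)-\sum_{x\in X}f(x)\le\kappa+\delta.$$
If $\delta=0$, then $m=g$ on $X\cup C$, and the integrand equals $\kappa$ almost everywhere. It is a right-continuous step function, so it equals $\kappa$ on all of $[0,1)$. $\square$

*Proof of Proposition 2.2.* For $r\in X$, put
$$f(x):=p_{rx}(Y\mid Y),\qquad g(y):=p_{ry}(Y\cup C\mid Y).$$
Clearly $f(r)=1$ and $f\le g$.

Let $x$ and $y$ be adjacent. Take a random copy $(u,v,w)$ of $(r,x,y)$, conditioned on $u\in Y$. By (1), the events $v\in Y$ and $w\in Y\cup C$ have probabilities $f(x)$ and $g(y)$. The first event implies the second, because $v$ and $w$ are adjacent. Hence, $f(x)\le g(y)$.

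Lemma B.1 now applies. Since $g(y)-f(y)=p_{ry}(C\mid Y)$ and $1-g(y)=p_{ry}(X\mid Y)$, it gives
$$\delta_r=\sum_{y\in X}p_{ry}(C\mid Y)-\sum_{y\in C}p_{ry}(X\mid Y)\ge0.$$
We sum over $r\in X$. By (3), and since $\pi$ is an orthogonal projection,
$$\frac{|Y|}{n}\sum_{r\in X}\delta_r=\mathbf 1_X^{\mathsf T}P_{YC}\mathbf 1_X-\mathbf 1_X^{\mathsf T}P_{YX}\mathbf 1_C=\langle P_{XX},P_{YC}\rangle-\langle P_{XC},P_{YX}\rangle.$$
Equation (3) also gives
$$P_{YC}=\frac{\kappa}{n}J-P_{XC}-P_{CC},\qquad P_{YX}=\frac{|X|}{n}J-P_{XX}-P_{CX}.\tag{4}$$
Substitute these expressions. Both terms involving $J$ equal $\kappa|X|^2/n$ and cancel. The two terms $\langle P_{XX},P_{XC}\rangle$ cancel as well. What remains is
$$\frac{|Y|}{n}\sum_{r\in X}\delta_r=\langle P_{XC},P_{CX}\rangle-\langle P_{XX},P_{CC}\rangle\le0,$$
by Lemma 2.1. Hence, every $\delta_r$ is zero, and the equality case of Lemma B.1 gives (a) and (b). $\square$

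### B.3 Proof for atoms and connectivity

We use one classical fact, which holds without any symmetry assumption (Godsil & Royle, 2001, Section 3.4).

**Lemma B.2.** *If $(X,C,Y)$ is a minimum separation of a connected graph, then every atom is contained in one of $X$, $C$, and $Y$. In particular, distinct atoms are disjoint.*

*Proof of Theorem 2.3.* Let $S$ be an atom, let $(T,C,S)$ be its minimum separation, and fix $t\in T$. Put $f(x):=p_{tx}(S\mid S)$ for $x\in V$. Each class $R$ occurs $k_R$ times in row $t$, so
$$\sum_{x\in V}f(x)=\sum_R\frac{|R\cap S^2|}{|S|}=|S|.$$
Apply Proposition 2.2(a) with $\theta$ close to 1. It shows that $\{x\in T:f(x)=1\}$ is a fragment, which must have at least $|S|$ elements. Hence, $f$ vanishes everywhere else, and $p_R(S\mid S)\in\{0,1\}$ for every class $R$.

Let $E$ be the union of the classes that meet $S^2$, and write $E(v):=\{w:(v,w)\in E\}$. We have shown that $E(s)=S$ for all $s\in S$.

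The relation $E$ is reflexive and symmetric. To see that it is transitive, let $(r,x),(x,y)\in E$. By (1), the triple $(r,x,y)$ has a copy $(u,v,w)$ with $u\in S$. Then $v\in S$ and $w\in S$. So $(u,w)\in E$, and therefore $(r,y)\in E$.

The matrices $E$ and $E(I+A)$ belong to $\mathcal A$. Thus the sizes $|E(v)|$ and $|N[E(v)]|$ of their row supports do not depend on $v$. Since the block $S$ is an atom, every block is an atom. By Lemma B.2, there are no other atoms. $\square$

*Proof of Theorem 2.4.* Suppose that $\kappa<k$. Then the graph is not complete, and we may take an atom $S$. A vertex of $S$ has $k>|N(S)|$ neighbors, so $S$ contains an edge. The equivalence relation of Theorem 2.3 therefore contains $R\cup R^{\mathsf T}$. Since the graph is connected, this forces $S=V$, a contradiction. $\square$

*Proof of Corollary 2.5.* Both claims hold for complete graphs, so assume that the graph is not complete.

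The first claim now follows by the classical counting argument. By Theorem 2.3 and Lemma B.2, the neighborhood of each atom $S$ is a union of $j:=\kappa/|S|$ atoms. If $j=1$, then $N(S)$ is an atom with neighborhood $S$. This forces $N[S]=V$, which is impossible for a fragment. So $j\ge2$, and
$$k+1\le|N[S]|=\frac{j+1}{j}\,\kappa\le\frac32\,\kappa.$$

In a primitive scheme, the atoms are singletons by Theorem 2.3, so $\kappa=k$. $\square$

### B.4 Proof for minimum separators

Here, the scheme is symmetric and $A$ is a single class, so $\kappa=k$. Two vertices are *twins* if they have the same neighborhood. We first treat graphs without twins.

**Lemma B.3.** *Let $\Gamma$ be as in Theorem 2.6. Suppose that it has no distinct twins and has a minimum separation $(S,C,T)$ with $|S|,|T|\ge2$. Then $\Gamma$ is the cuboctahedron or a cycle of length at least six.*

*Proof.* Choose such a separation with $|S|$ least. Then $|S|\le|T|$, and every fragment properly contained in $S$ is a singleton. At most one component of $\Gamma-C$ is a singleton, since two would be twins. Hence, $S$ is connected, and $T$ has a component $T_0$ with at least two vertices.

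For $c\in C$, write $S_c:=N(c)\cap S$ and $T_c:=N(c)\cap T$. Both sets are nonempty. Put
$$e_S:=\sum_{c\in C}|S_c|,\qquad e_T:=\sum_{c\in C}|T_c|,\qquad \gamma:=p_A(T\mid T)=1-\frac{e_T}{k|T|}.$$
The number $b:=|N[v]\setminus N[u]|$ is the same for all adjacent $u,v$.

**Step 1: $|S_c|=b$.** Fix $s\in S$. By Proposition 2.2(a), every set $\{x\in S:p_{sx}(T\mid T)>\theta\}$ with $\theta\in[0,1)$ is either $\{s\}$ or $S$. So $p_{sx}(T\mid T)$ is constant on $S\setminus\{s\}$. This set contains a neighbor of $s$, which gives
$$p_{sx}(T\mid T)=\gamma\quad\text{for all }x\in S\setminus\{s\}.\tag{5}$$
Proposition 2.2(b) then gives
$$p_{sy}(T\cup C\mid T)=\gamma\quad\text{for all }y\in(S\cup C)\setminus N[s].\tag{6}$$

Consider an induced path on three vertices, and let $R$ be the class of its endpoints. By (1), the path has a copy whose first edge lies in $S$. Thus $p_R(T\cup C\mid T)=\gamma$, by (6).

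Take a random copy $(u,v,w)$ of this path, conditioned on $u\in T$. The event $v\in T$ implies $w\in T\cup C$, and both have probability $\gamma$. The two events therefore coincide. Hence, every induced path $(t,c,w)$ with $t\in T$ and $c\in C$ has $w\in S$. Equivalently,
$$N[c]\setminus N[t]=S_c\quad\text{for all }c\in C,\ t\in T_c.\tag{7}$$
In particular, $|S_c|=b$. Also $|T_c|\le b$, since $T_c\subseteq N[c]\setminus N[s]$ for $s\in S_c$.

**Step 2: $|T_c|=b$.** A vertex of $T_0$ has a neighbor in $T$, so it is non-adjacent to some $c\in C$. This $c$ has a neighbor in the connected set $T_0$. Hence, some $t\in T_0$ is at distance two from $c$.

Let $R$ be the class of $(t,c)$. Step 1 gives $p_R(S\mid T)=e_T/(k|T|)$. Since $R$ is symmetric, $p_R(T\mid S)=e_T/(k|S|)$. Put
$$\beta:=p_R(S\cup C\mid S)=1-\frac{e_T}{k|S|},\qquad \alpha:=p_A(S\mid S)=1-\frac{e_S}{k|S|}<1.$$

By Proposition 2.2(a), the set $W:=\{x\in T:p_{tx}(S\mid S)>\alpha\}$ is a fragment. It contains $t$ and no neighbor of $t$. Since $|N(W)|=k$, we get $N(W)=N(t)$. As $c\notin N(t)$, no neighbor of $c$ lies in $W$.

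Proposition 2.2(b) with $y=c$ now yields $\beta\le\alpha$, that is, $e_T\ge e_S=kb$. Hence, $|T_c|=b$ for every $c\in C$, and
$$N[c]\setminus N[s]=T_c\quad\text{for all }c\in C,\ s\in S_c.\tag{8}$$

**Step 3: $C$ is independent.** By (7) and (8), the sets $S_c\cup\{c\}$ and $T_c\cup\{c\}$ are cliques. Moreover, adjacent $c,c'\in C$ have $S_c=S_{c'}$ and $T_c=T_{c'}$.

The graph $\Gamma[C]$ is regular of degree $k-2b$. It is disconnected. Otherwise, a vertex of $S_c$ would be adjacent to all $k$ vertices of $C$ and would be isolated in $S$.

Suppose that $k>2b$. Then every component of $\Gamma[C]$ contains an edge $cc'$, and $N[c']\setminus N[c]\subseteq C$. The component thus has at least $(k-2b+1)+b>k/2$ vertices. This is impossible for two components, so $k=2b$.

If $b=1$, then $\Gamma$ is a cycle of length at least six. From now on, let $b\ge2$.

**Step 4: $b=2$.** Adjacent vertices have $k-1-b=b-1$ common neighbors. So a clique has at most $b+1$ vertices, and a clique of this size contains all common neighbors of any two of its vertices. Distinct cliques from Step 3 therefore share at most one vertex.

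Consequently, a vertex outside $C$ has at most two neighbors in $C$. Since $e_S=2b^2$, we obtain $|S|\ge b^2>b+1$. Thus $S$ is not a clique, and it contains an induced path on three vertices.

Call a class *inner* if it contains the endpoints of such a path in $S$. By (5) and (6), an inner class has no pair between $T$ and $C$. For an edge $(u,v)$, let $q$ be the number of $w\in N(v)$ for which $(u,w)$ lies in an inner class. This number is positive and does not depend on the edge.

For an edge $(c,t)$ with $c\in C$ and $t\in T$, every such $w$ lies in $C\setminus\{c\}$. Hence, $q=1$, and $t$ has exactly two neighbors in $C$. Then $N[t]$ is the union of two cliques from Step 3, so every neighbor of $t$ in $T$ is also adjacent to $C$. Each component of $T$ is adjacent to $C$. It follows that every vertex of $T$ has two neighbors in $C$.

Thus $|T|=b^2$. Since $b^2\le|S|\le|T|$, we get $|S|=b^2$, and every vertex of $S$ has two neighbors in $C$ as well.

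Let $x\in S$ be adjacent to distinct $c,c'\in C$, and pick $s\in S_c\setminus\{x\}$. None of the $b-1$ vertices of $S_{c'}\setminus\{x\}$ is adjacent to $s$, because all common neighbors of $s$ and $x$ lie in $S_c\cup\{c\}$. Each of them forms an induced path in $S$ with $x$ and $s$. So $b-1\le q=1$.

**Step 5: identifying the graph.** Now $k=|S|=|T|=4$. Both $S$ and $T$ induce 4-cycles, and the maps $c\mapsto S_c$ and $c\mapsto T_c$ are bijections onto their edges. Each side therefore defines a 4-cycle on $C$, in which two vertices are joined if they have a common neighbor on that side. If these two cycles agree, then $\Gamma$ is the cuboctahedron.

Otherwise, the two cycles share exactly a perfect matching. Then each $c\in C$ lies on exactly one 4-cycle of $\Gamma$, namely $(c,s,c',t)$ with $c'$ its matching partner. However, $s$ lies on both this cycle and the cycle $S$. This is impossible: the number of 4-cycles through a vertex $v$ is $\big((A^4)_{vv}-2k^2+k\big)/2$, and $A^4\in\mathcal A$ has constant diagonal. $\square$

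*Proof of Theorem 2.6.* Two vertices $u,v$ are twins exactly when $(A^2)_{uv}=k$. The twin relation is thus an equivalence relation and a union of classes, so its blocks have a common size $h$. Hence, $\Gamma$ is a blow-up of a connected graph $\Gamma_0$ of degree $k/h$ without distinct twins. The images of the classes form a symmetric scheme on the blocks, the quotient scheme (Brouwer et al., 1989, Section 2.4). The adjacency relation of $\Gamma_0$ is one of its classes.

Let $C$ be a minimum separator of $\Gamma$ that is not a neighborhood. Then $\Gamma-C$ has no isolated vertex. A vertex of $C$ has neighbors in two components of $\Gamma-C$, so its twins also lie in $C$. Twins outside $C$ have a common neighbor outside $C$, so they lie in the same component. Therefore, $C$ projects to a separator of $\Gamma_0$ of size $k/h$ that leaves no isolated vertex. It is minimum by Theorem 2.4, and Lemma B.3 applies to $\Gamma_0$.

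Conversely, in a cycle of length at least six, delete two vertices at distance three. In the cuboctahedron, delete the four vertices between two opposite squares. These separators and their blow-ups have size equal to the degree and leave no isolated vertex. They are thus minimum separators that are not neighborhoods. $\square$

### B.5 Proof for directed classes

*Proof of Theorem 2.7.* Suppose that the digraph has a minimum separation $(X,C,Y)$ with $|C|=\kappa<k_R$. Choose one with $|X|$ least. For $r\in X$, we now use the transposed classes and put
$$f(x):=p_{xr}(Y\mid Y),\qquad g(y):=p_{yr}(Y\cup C\mid Y).$$
Again $f(r)=1$ and $f\le g$.

Let $(x,y)\in R$, and let $R'$ be the class of $(x,r)$. The $(y,r)$ entry of $R^{\mathsf T}R'=R'R^{\mathsf T}$ is positive. So there is $x'$ with $(y,x')\in R'$ and $(r,x')\in R$. In every copy $(u,v,w)$ of $(y,x',r)$, the pair $(w,v)$ is an arc, so $v\in Y$ implies $w\in Y\cup C$. Conditioning a random copy on $u\in Y$ and using (1), we get $f(x)\le g(y)$.

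Lemma B.1 thus gives $\delta_r\ge0$ for every $r\in X$. We sum as in Section B.2, using (4) and $\langle P_{XX},P_{XC}\rangle=\langle P_{XX},P_{CX}\rangle$. This yields
$$\frac{|Y|}{n}\sum_{r\in X}\delta_r=\langle P_{XX},P_{YC}\rangle-\langle P_{CX},P_{YX}\rangle=\langle P_{CX},P_{CX}\rangle-\langle P_{XX},P_{CC}\rangle.\tag{9}$$

The classes are commuting normal matrices. Their complex span therefore has a basis of mutually orthogonal Hermitian projectors $Q_j$, and
$$P_{UU'}=\sum_j\frac{\mathbf 1_{U'}^{\mathsf T}Q_j\mathbf 1_U}{\operatorname{Tr}Q_j}\,Q_j.$$
The right-hand side of (9) equals
$$\sum_j\frac{|\mathbf 1_X^{\mathsf T}Q_j\mathbf 1_C|^2-(\mathbf 1_X^{\mathsf T}Q_j\mathbf 1_X)(\mathbf 1_C^{\mathsf T}Q_j\mathbf 1_C)}{\operatorname{Tr}Q_j}.$$
This is at most zero by the Cauchy–Schwarz inequality, so every $\delta_r$ vanishes.

By Lemma B.1 and the choice of $X$, we have $W_\theta=X$ for all $\theta\in[0,1)$. Hence, $f=1$ on $X$. Since $\kappa<k_R$, the vertex $r$ has an out-neighbor $x\in X$, and so
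$$p_{R^{\mathsf T}}(Y\mid Y)=f(x)=1.$$
Thus no arc enters $Y$ from outside, which contradicts strong connectivity. $\square$
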